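# The Price of Limited Precision: Cutting Planes and Branch-and-Bound for the Linear Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct unsatisfiable systems of clauses, of size polynomial in a parameter $k$, that have Cutting Planes refutations of polynomial length, although every such refutation with coefficients of magnitude at most $2^{k/4}$ has length at least $2^{k/3}$. This separates Cutting Planes from its small-coefficient version. The same systems separate Stabbing Planes from its small-coefficient version. They also yield unsolvable linear complementarity problems with small integer data on which rectangular branch-and-bound, with suitably chosen branching points, has trees of polynomial size. If the two sides of each spatial split must overlap by $2^{-\sqrt k}$, then $2^{\sqrt k/2}$ leaves are necessary. This holds even with arbitrary branching hyperplanes and with semidefinite relaxations of a degree fixed in advance.

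**Key Words:** Bilinear Programming, Linear Complementarity Problem, Cutting Planes, Proof Complexity.

**Abbreviated Title:** The Price of Limited Precision

---

Al-Khayyal [1] approaches the linear complementarity problem (LCP)

$$x\ge 0,\qquad Mx+q\ge 0,\qquad x^T(Mx+q)=0 \tag{1}$$

through the bilinear program

$$\text{minimize } x^Ty\quad\text{subject to } (x,y)\in S\cap\Omega, \tag{2}$$

where $S=\{(x,y):y=Mx+q\}$ and $\Omega$ is a box in the nonnegative orthant. Following [3], he subdivides the box. A piece is discarded when the convex envelope of $x^Ty$ over it is positive at all its points in $S$. He compares this procedure with the enumeration of complementary faces [2] and with a disjunctive cutting plane method [17].

Enumeration makes only combinatorial choices. The other two methods must also choose numbers, namely branching points or the coefficients of cuts. We ask how accurately these numbers must be chosen when the data are small integers and the optimal value of (2) is far from zero.

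When the LCP encodes a system of clauses, this becomes an old question in proof complexity. A *Cutting Planes refutation* [8] starts from the clause inequalities and the bounds $0\le z\le 1$, and derives $-1\ge0$ by two rules. It may form a nonnegative integer combination of two inequalities. It may also divide by a common divisor of the coefficients of the variables and round the constant. Coefficients of polynomial bit length always suffice [7, 8]. Whether coefficients of polynomial *magnitude* suffice is the question of CP versus CP\*, which goes back to [6, 7]. De Rezende et al. [9] separated the two systems when length and space are limited simultaneously. To our knowledge, no superpolynomial separation in length alone was known for systems of clauses.

We construct systems of clauses $F_k$ and associated problems $\mathrm{LCP}_k$, all of size polynomial in $k$, with the following properties.

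* $F_k$ has a Cutting Planes refutation of polynomial length with coefficients at most $2^{65k}$. With coefficients at most $2^{k/4}$, the length must be at least $2^{k/3}$. Both statements also hold for disjunctive cuts (Theorem 3 and Corollary 10).
* Branch-and-bound on general integer disjunctions, known as Stabbing Planes [5], refutes $F_k$ with a tree of polynomial size. With coefficients at most $2^{\sqrt k}$, it needs $2^{\sqrt k/2}$ leaves (Corollary 10).
* For $\mathrm{LCP}_k$, the optimal value of (2) is at least $1/2$, and some rectangular subdivision of polynomial size proves that it is positive. When spatial splits must overlap by $2^{-\sqrt k}$, every tree whose relaxations have a degree fixed in advance needs $2^{\sqrt k/2}$ leaves (Lemma 1 and Theorems 4 and 11).

The proofs use no outside result other than Farkas' lemma.

## 1. The Test Problems

Fix an integer $r\ge3$, which will bound the degree of the relaxations. Throughout, $k$ is a power of two that is sufficiently large in terms of $r$. Logarithms are to base two, and implied constants may depend on $r$. Put

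$$L=32k,\qquad m=k^5 .$$

Let $V$ consist of a *root* in layer $0$ and $k$ vertices in each of the layers $1,\dots,k$. The vertices of layer $k$ are *sinks*. A *record* for a vertex is a triple $(a,b,c)$ of bit strings.

* The strings $a$ and $b$ have length $L$. We also read them as integers, with the first bit most significant.
* At a non-sink, $c$ consists of $r+1$ blocks of $\log k$ bits. Their bitwise sum modulo two names a vertex of the next layer, called the *successor*.
* At a sink, $c$ has $\log L$ bits and names an index in $\{1,\dots,L\}$.

Consider three conditions on an assignment of records to the vertices.

* **(R)** At the root, $a=b$.
* **(E)** A vertex and its successor have the same $a$ and the same $b$.
* **(S)** At a sink, $a_j=b_j$ for $j<c$, while $a_c=0$ and $b_c=1$.

Condition (S) forces $a<b$. Following successors from the root therefore shows that the three conditions cannot hold everywhere.

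The system $F_k$ imposes these conditions indirectly. Each vertex $v$ has a table of binary variables whose $m$ rows are records. It also has a *selector* $p_v$, consisting of $\log m$ binary variables, which names one row. Let $z$ be the vector of all these variables and $\nu=\Theta(k^8)$ its length.

For a string $u$ of variables and a constant string $\sigma$, define the affine form

$$\delta(u,\sigma)=\sum_{l:\,\sigma_l=0}u_l+\sum_{l:\,\sigma_l=1}(1-u_l).$$

Consider row $i$ of vertex $v$, with record $(a,b,c)$, and write

$$\xi=\delta(p_v,i),\qquad \Delta_j=b_j-a_j,\qquad P=\sum_{j=1}^L2^{L-j}\Delta_j .$$

The system $F_k$ contains the following inequalities for each such row.

If $v$ is the root, it contains

$$\xi\pm\Delta_j\ge0\qquad(1\le j\le L). \tag{3}$$

If $v$ is not a sink, a *case* for the row is a value $\sigma$ of $c$ together with a row $i'$ of the vertex $v'$ named by $\sigma$. Primes refer to that row. For each case, with $E=\xi+\delta(c,\sigma)+\xi'$, the system contains

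$$E\pm(a_j-a_j')\ge0,\qquad E\pm(b_j-b'_j)\ge0\qquad(1\le j\le L). \tag{4}$$

If $v$ is a sink, a *case* is a value $\sigma$ of $c$. For each case, with $E=\xi+\delta(c,\sigma)$, the system contains

$$E\pm\Delta_j\ge0\quad(j<\sigma),\qquad E-a_\sigma\ge0,\qquad E+b_\sigma-1\ge0. \tag{5}$$

Each of these inequalities says that a sum of $O(\log k)$ literals is at least one, so it is a clause. There are $O(k^{r+14})$ of them. A binary point satisfies them all exactly when its selected records satisfy (R), (E) and (S). Hence $F_k$ is unsatisfiable. Each clause involves at most two vertices, and it holds whenever the selected records satisfy the conditions that involve only those vertices.

To obtain $\mathrm{LCP}_k$, add continuous variables $d_1,\dots,d_L,e$ for each row, subject to

$$2d_j=d_{j+1}+\Delta_j+1\quad(1\le j\le L),\qquad e=d_1+\xi, \tag{6}$$

where $d_{L+1}=1$. For $z\in[0,1]^\nu$ these equations give $0<d_j<2$ and

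$$e=1+2^{-L}P+\xi. \tag{7}$$

Write each equation in (6) as two inequalities, and collect them with the clauses in a system $Q(z,d,e)\ge0$. Take one further variable $s_l$ for each inequality of this system. Define $M$ and $q$ by

$$x=(z,d,e,s),\qquad y=Mx+q=(1-z,\;0,\;0,\;Q(z,d,e)).$$

Let $n$ be the order of $M$. We use the initial box $\Omega_0=[0,k]^{2n}$.

**Lemma 1** The problem $\mathrm{LCP}_k$ has order $n=O(k^{r+14})$. The entries of $M$ lie in $\{0,\pm1,\pm2\}$, and those of $q$ are integers of magnitude $O(\log k)$. The set $S\cap\Omega_0$ is nonempty, and $x^Ty\ge1/2$ at every nonnegative point of $S$.

**Proof** The claims about the data follow from the construction. Setting every $z_i=1/2$ and $s=0$, and solving (6), gives a point of $S\cap\Omega_0$.

Given a nonnegative point of $S$, round $z$ to a nearest binary point. That point violates some clause. At $z$, the literals of this clause have values $t_l\le1/2$ with $\sum t_l\ge1$. Therefore $x^Ty\ge\sum t_l(1-t_l)\ge1/2$. ∎

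## 2. Short Proofs at High Precision

A *disjunctive cut* is an inequality valid on both faces $z_i=0$ and $z_i=1$ of the current polytope, for some $i$. These are the lift-and-project cuts of [4]. In $\mathrm{LCP}_k$, the two faces are the alternatives for the complementary pair $(z_i,1-z_i)$.

**Lemma 2** Let $G$ be an integer affine form, and suppose that $G+\Lambda\delta(u,\sigma)\ge0$ is available for every value $\sigma$ of a string $u$ of $l$ variables. Then $G\ge0$ follows by fewer than $2^l$ disjunctive cuts. If $\Lambda=1$, it also follows by $O(2^l)$ Cutting Planes steps.

**Proof** Eliminate the bits one at a time. From $G'+\Lambda u_j\ge0$ and $G'+\Lambda(1-u_j)\ge0$, the inequality $G'\ge0$ is a disjunctive cut. When $\Lambda=1$, it also results from adding the two inequalities, dividing by two and rounding. ∎

All our short proofs work backward from the sinks and show that every selected record has $a<b$. They use the following consequences of (3)–(5) and the bounds. For a case of a non-sink row,

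$$\Delta_j-\Delta'_j+2E\ge0 . \tag{8}$$

For a case $\sigma$ of a sink row,

$$\Delta_j+2E\ \ge\ \begin{cases}0,&j<\sigma,\\ 1,&j=\sigma,\\ -1,&j>\sigma.\end{cases} \tag{9}$$

**Theorem 3** The system $F_k$ has a refutation by disjunctive cuts and a Cutting Planes refutation. Each has length $O(k^{r+15})$ and uses integer coefficients of magnitude at most $2^{65k}$.

**Proof** We begin with disjunctive cuts. Let $\Lambda=2^{L+1}$. We derive

$$P-1+\Lambda\xi\ge0 \tag{10}$$

for all rows, in order of decreasing layer. For a case of a sink row, (9) gives $P-1+\Lambda E\ge0$. For a case of any other row, (8) gives $P-P'+\Lambda E\ge0$, and (10) is already known for the primed row. In both situations

$$P-1+\Lambda\xi+2\Lambda(E-\xi)\ge0 .$$

Apply Lemma 2 to eliminate $i'$, if present, and then $\sigma$. This yields (10). At the root, (3) and (10) give $-1+2\Lambda\xi\ge0$ for every row. One more application of Lemma 2 gives $-1\ge0$.

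For Cutting Planes we proceed one digit at a time. Put $\Delta_{L+1}=-1$ in every row, so that (8) and (9) also hold for $j=L+1$. Define

$$G_0=0,\qquad G_j=2G_{j-1}+\Delta_j+\xi\qquad(1\le j\le L+1).$$

We derive $G_j\ge0$ for all rows in order of decreasing layer, and within a row in order of increasing $j$.

Let $G=G_j-\xi$ and $\Lambda=2^{j+2}$. From $G_{j-1}\ge0$ and $\Delta_j\ge-1$ we get $G+1\ge0$. We claim that in every case $G+\Lambda E\ge0$ is a nonnegative integer combination of available inequalities. For a sink row this follows from (9) and the identity

$$G=\sum_{l\le j}2^{j-l}\Delta_l+(2^j-2)\xi,$$

because the correspondingly weighted right sides of (9) sum to $0$ or $1$. For any other row it follows from (8), from $G'_j\ge0$ and $E-\xi'\ge0$, and from the identity

$$G=G'_j+\sum_{l\le j}2^{j-l}(\Delta_l-\Delta_l')+(2^j-2)\xi-(2^j-1)\xi' .$$

Now form

$$(\Lambda-1)(G+1)+(G+\Lambda E)=\Lambda(G+E)+\Lambda-1\ge0 .$$

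Division and rounding give $G+E\ge0$, that is, $G_j+(E-\xi)\ge0$. Lemma 2 eliminates the cases and yields $G_j\ge0$.

For a row of the root, add $\sum_{l\le L}2^{L+1-l}(\xi-\Delta_l)\ge0$ to $G_{L+1}\ge0$. The result is $(2^{L+2}-3)\xi-1\ge0$, which rounds to $\xi-1\ge0$. Lemma 2 now gives $-1\ge0$.

There are $O(k^{r+13})$ pairs consisting of a row and a case. Each takes $O(L)$ steps for each $j$. All numbers have magnitude $O(2^{2L}\log k)$, which is at most $2^{65k}$. ∎

We next describe branch-and-bound with a numerical tolerance $\eta\in[0,1]$. An *$\eta$-tree* for $\mathrm{LCP}_k$ is a finite binary tree whose root carries the inequalities of $\Omega_0$. Each internal node passes its inequalities to both children and adds one to each, in one of two ways.

* A *complementary split* adds $x_i\le0$ to one child and $y_i\le0$ to the other.
* A *spatial split* adds $g\ge0$ to one child and $g\le\eta$ to the other. Here $g(x,y)$ is any real affine function in which the coefficients of the variables have magnitude at most one.

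Every leaf must be *fathomed in degree $r$*. This means that $-1$ agrees, wherever $y=Mx+q$ and all $x_iy_i=0$, with a sum of polynomials of degree at most $r$, each of which is a square times a product of at most $r$ slacks of the leaf's inequalities.

This includes the test used in [1]. Over a box $\Omega$ with lower bounds $\ell$ and upper bounds $u$, the convex envelope of $x^Ty$ is

$$\phi=\sum_i\max\{\ell_{y_i}x_i+\ell_{x_i}y_i-\ell_{x_i}\ell_{y_i},\ \ u_{y_i}x_i+u_{x_i}y_i-u_{x_i}u_{y_i}\}.$$

Say that a point of $S\cap\Omega$ *survives* if $\phi\le0$ there. Each of the two affine functions in the $i$th term equals $x_iy_i$ minus a product of two slacks of $\Omega$. If no point survives, Farkas' lemma therefore shows that $\Omega$ is fathomed in degree two.

**Theorem 4** For $0\le\eta\le2^{-33k}$, the problem $\mathrm{LCP}_k$ has an $\eta$-tree with $O(k^{r+18})$ leaves in which every split is a spatial split of one coordinate and no leaf box has a surviving point.

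**Proof** Every term of $\phi$ is nonnegative on the box. A surviving point thus has $y_i=0$ if $\ell_{x_i}>0$, and $x_i=0$ if $\ell_{y_i}>0$.

This lets us *fix* a binary variable $x_i=z_i$. Split into $x_i\ge1/2$ and $x_i\le1/2+\eta$. Split the second part into $y_i\ge1/4$ and $y_i\le1/4+\eta$. The last part misses $S$. In the other two parts and all their descendants, surviving points have $z_i=1$ and $z_i=0$, respectively.

Let $\theta_t=(t+1)2^{-L}/(2k)$. Then $\theta_t+\eta<\theta_{t+1}\le2^{-L}$ for $0\le t\le k$. Process the rows in order of decreasing layer. For row $i$ of a vertex $v$ in layer $t$, split the current box into

$$e\ge1+\theta_t\qquad\text{and}\qquad e\le1+\theta_t+\eta .$$

The first part becomes the current box. In the second part fix the bits of $p_v$, then those of the row's string $c$, and then, at a non-sink, those of the successor's selector. Consider a surviving point in one of the resulting boxes, and use (7).

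* If $p_v\ne i$, then $\xi\ge1$ and $P\ge1-2^L$, so $e\ge1+2^{-L}$.
* If $p_v=i$ and $v$ is a sink, then (9) gives $P\ge1$, so $e\ge1+2^{-L}$.
* Otherwise (8) gives $P\ge P'$ and $\xi=\xi'=0$, so $e\ge e'\ge1+\theta_{t+1}$.

Each alternative contradicts $e\le1+\theta_t+\eta$.

After all rows have been processed, fix the root's selector in the current box. For the selected row, (3) gives $e=1$, contrary to $e\ge1+\theta_0$. There are $O(k^2m)$ rows, and each contributes $O(m^2k^{r+1})$ leaves. ∎

## 3. Long Proofs at Low Precision

We prove a single lower bound for a model that covers all the methods above.

An *integer tree* for $F_k$ is a finite binary tree in which the two edges leaving each internal node carry inequalities

$$\alpha^Tz\le\beta\qquad\text{and}\qquad\alpha^Tz\ge\beta+1,$$

with $\alpha\in\mathbb Z^\nu$ and $\beta\in\mathbb Z$. Its *weight* is the largest $|\alpha_i|$ that occurs. The *constraints* of a leaf are the clauses of $F_k$ and the inequalities on the path to that leaf. Every leaf must have a *certificate*, which is a finite family of real polynomials of degree at most $r$ with two properties.

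1. Their sum is negative at every binary point.
2. For each member $f$, there is a set of at most $r$ constraints of the leaf such that $f\ge0$ at all binary points satisfying them.

The number of polynomials and their coefficients are unrestricted. By Farkas' lemma, a leaf has a certificate if its constraints have no solution in $[0,1]^\nu$. Trees in which all leaves are of this kind are the Stabbing Planes refutations.

At each internal node, designate one edge as left and the other as right. The *load* is the largest number of left edges on a path from the root. A tree with $N$ leaves has load at most $\log N$ if the smaller subtree is always put on the left.

Fix an integer tree with $N$ leaves, weight at most $W$ and load at most $\rho$. Until the end of the proof of Theorem 9, assume for a contradiction that

$$N(2\nu W+1)^\rho\le2^{k-1}. \tag{11}$$

For a leaf $\lambda$, let $H_\lambda$ be the set of binary points satisfying the inequalities on the left edges of its path. For the rightmost leaf, this is the whole cube.

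**Lemma 5** For each right edge on the path to $\lambda$, there is a leaf $\lambda'$ to the left of $\lambda$ such that every point of $H_\lambda$ violating the inequality on that edge lies in $H_{\lambda'}$.

**Proof** From the upper end of the edge, go left once and then right until a leaf $\lambda'$ is reached. The left edges on the path to $\lambda'$ are some of those on the path to $\lambda$, together with the edge complementary to the given one. ∎

Let $\psi_\lambda(z)\in\mathbb Z^\rho$ list the values $\alpha^Tz$ on the left edges of the path to $\lambda$, padded with zeros. Membership in $H_\lambda$ depends only on $\psi_\lambda(z)$.

Group the variables into the selector vector $p\in\{1,\dots,m\}^V$ and the *columns* $z_\tau\in\{0,1\}^m$ of the tables. A column holds one bit position of all $m$ records of one vertex, so each vertex has at most $3L$ columns. By linearity,

$$\psi_\lambda(z)=\psi_{\lambda,0}(p)+\sum_\tau\psi_{\lambda,\tau}(z_\tau). \tag{12}$$

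Any sum of some of these terms lies in $T=\{-\nu W,\dots,\nu W\}^\rho$. By (11), there are at most $2^{k-1}$ pairs $(\lambda,t)$ with $t\in T$.

Put

$$h=3Lk,\qquad w=\lceil2k/\log k\rceil .$$

For large $k$ we have

$$|V|h/m\le k^{-1/2},\qquad(|V|m+1)^w\le2^{17k},\qquad(2r+2)w\le k. \tag{13}$$

For $I\subseteq V$, call a set $Z$ of selector vectors *$I$-flexible* if the following holds. Whenever at most $h$ rows are forbidden at each vertex outside $I$, some member of $Z$ selects no forbidden row. A superset of an $I$-flexible set is $I$-flexible.

**Lemma 6** There are nonempty sets $C_\tau\subseteq\{0,1\}^m$ and $\Pi\subseteq\{1,\dots,m\}^V$, and for each leaf $\lambda$ and each $p\in\Pi$ a set $I(\lambda,p)$ of at most $w$ vertices, with these properties.

(a) Every nonempty set $\{u\in C_\tau:\psi_{\lambda,\tau}(u)=t\}$ is constant in at most $k$ coordinates.

(b) With $I=I(\lambda,p)$, the set
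$$\{p'\in\Pi:\ \psi_{\lambda,0}(p')=\psi_{\lambda,0}(p),\ \ p'_I=p_I\} \tag{14}$$
is $I$-flexible.

(c) If $\lambda$ is the rightmost leaf, then $I(\lambda,p)=\emptyset$.

**Proof** Start with $C_\tau=\{0,1\}^m$. While some set in (a) is nonempty and has fewer than $2^{m-k}$ members, delete its members from $C_\tau$. Each pair $(\lambda,t)$ is used at most once, so at most half of $\{0,1\}^m$ is deleted. A set with at least $2^{m-k}$ members is constant in at most $k$ coordinates. This gives (a).

For the selectors we first make an observation. Let $Z$ be a set of selector vectors. Suppose that no set $\{p\in Z:p_I=\pi\}$ with $|I|\le w$ is $I$-flexible. Then $Z$ has density at most $2^{-k}$ in $\{1,\dots,m\}^V$. Indeed, each such set is covered by at most $|V|h$ sets of the same form with one more coordinate fixed, one for each forbidden row. Starting with $I=\emptyset$ and repeating $w+1$ times bounds the density by

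$$(|V|h/m)^{w+1}\le k^{-w/2}\le2^{-k}.$$

Now start with $\Pi=\{1,\dots,m\}^V$. While there are $p\in\Pi$ and $\lambda$ for which no $I$ of size at most $w$ makes (14) $I$-flexible, delete $p$ and charge it to the pair $(\lambda,\psi_{\lambda,0}(p))$.

Let $Z$ be the set of all vectors charged to one pair. Suppose some set $\{p\in Z:p_I=\pi\}$ with $|I|\le w$ were $I$-flexible. When its first member was deleted, that member's set (14) contained the whole of it and so was $I$-flexible. This contradicts the deletion rule. Hence $Z$ has density at most $2^{-k}$, and the final $\Pi$ has density at least $1/2$. This gives (b).

Finally, any admissible choice of forbidden rows excludes at most a fraction $|V|h/m<1/2$ of all selector vectors. Thus $\Pi$ is $\emptyset$-flexible. Since $\psi_\lambda=0$ for the rightmost leaf, we may impose (c). ∎

Call a binary point *clean* if $p\in\Pi$ and $z_\tau\in C_\tau$ for every $\tau$.

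We now choose a value for the strings $a=b$ at the root. Take a leaf $\lambda$, a set $D$ of at most $w$ vertices, a row $\pi_v$ for each $v\in D$, and $t\in T$. Let $A(\lambda,D,\pi,t)$ be the set of $L$-bit strings $\hat a$ for which the $L|D|$ columns holding the $a$-bits of the vertices of $D$ can be chosen so that

* each column lies in its set $C_\tau$;
* row $\pi_v$ has $a=\hat a$ for every $v\in D$;
* the terms of (12) belonging to these columns sum to $t$.

By (11) and (13), there are fewer than $2^{18k}<2^L$ such sets. **Fix an $L$-bit string $a^*$ that is not the least element of any of them.**

A vertex is *tied* if its selected record has $a=b=a^*$. A binary point is *regular on* $I\subseteq V$ if its selected records satisfy the following.

(i) All instances of (R), (E) and (S) involving only vertices of $I$ hold.

(ii) Distinct non-sinks in $I$ have distinct successors.

(iii) Every vertex of $I$ either is tied or has $a<b$.

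Regularity passes to subsets of $I$. A point is *anchored on* $I$ if it is regular on $I$ and every tied vertex of $I$ is reached from the root by a path of successors lying entirely in $I$.

The next lemma is the reason for the choice of $a^*$. It says that a tie can be broken without changing the values of the inequalities that define $H_\lambda$.

**Lemma 7** Suppose $H_\lambda$ contains a clean point with selector vector $p$ that is regular on $I=I(\lambda,p)$. Then it contains a clean point with the same selector vector that is anchored on $I$.

**Proof** Let $D$ consist of the tied vertices of $I$ that are not reached from the root within $I$. Let $t$ be the sum of the terms of (12) belonging to the $a$-columns of $D$. The given point shows that $a^*\in A(\lambda,D,p_D,t)$. This set therefore contains some $\hat a<a^*$.

Replace those columns by ones witnessing $\hat a\in A(\lambda,D,p_D,t)$. The new point is clean and has the same value of $\psi_\lambda$, so it lies in $H_\lambda$. Among the selected records, the only change is that every vertex of $D$ now has $(a,b)=(\hat a,a^*)$.

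Conditions (ii) and (iii) persist. The set $D$ contains neither the root nor, by (S), any sink. To check (E), let $v,v'\in I$, with $v'$ the successor of $v$. Before the change, both were tied or neither was. By (ii), both are reached from the root within $I$ or neither is. So both belong to $D$ or neither does, and (E) persists. All remaining tied vertices of $I$ are reached from the root within $I$. ∎

**Lemma 8** Suppose $H_\lambda$ contains a clean point with selector vector $p$ that is anchored on $I=I(\lambda,p)$. Then there are $p'\in\Pi$ and a probability distribution $\mu$ on binary points with the following property. For every set $J$ of at most $rw$ vertices, there is a distribution $\mu_J$ such that

(a) every point in its support is clean, lies in $H_\lambda$, has selector vector $p'$, and is regular on $I\cup J$;

(b) every polynomial of degree at most $r$ has the same expectation under $\mu_J$ as under $\mu$.

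**Proof** Let $z$ be the given point. For each column $\tau$ of a vertex outside $I$, put

$$U_\tau=\{u\in C_\tau:\psi_{\lambda,\tau}(u)=\psi_{\lambda,\tau}(z_\tau)\}.$$

At each vertex outside $I$, forbid the rows in which one of its sets $U_\tau$ is constant. By Lemma 6(a), at most $3Lk=h$ rows are forbidden at each vertex. Choose $p'$ in (14) selecting no forbidden row. For each column $\tau$ of a vertex $v\notin I$, choose $u_\tau^0,u_\tau^1\in U_\tau$ having entries $0$ and $1$, respectively, in row $p'_v$.

Consider the points that have selector vector $p'$, agree with $z$ on the tables of $I$, and use $u^0_\tau$ or $u^1_\tau$ in every other column. They are clean, and by (12) they lie in $H_\lambda$. Their selected records on $I$ are those of $z$. Their selected records outside $I$ can be prescribed arbitrarily.

For each $v\notin I$, prescribe $(a,b)$ as follows.

* If $v$ is the successor of a vertex of $I$, copy that vertex's pair. There is only one such vertex, by (ii).
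* If $v$ is the root, use $(a^*,a^*)$.
* Otherwise use the integers $(0,1)$.

Since $z$ is anchored, the tied vertices of $I$ lie in layers below $w$. As $w<k$, every sink outside $I$ has received a pair with $a<b$. Give it the index $c$ that satisfies (S).

Only the strings $c$ at the non-sinks outside $I$ remain unspecified. Let $\gamma$ be the vector of their bits and $z(\gamma)$ the resulting point. Each coordinate of $z(\gamma)$ depends on at most one bit of $\gamma$. Let $\mu$ be the distribution of $z(\gamma)$ for uniform $\gamma$.

Given $J$, choose distinct successors for the non-sinks of $J\setminus I$, avoiding $I$, $J$ and the successors of vertices of $I$. This is possible because each layer after the root has $k\ge(2r+2)w$ vertices. Let $\mu_J$ be the distribution of $z(\gamma)$ when $\gamma$ is uniform subject to naming these successors.

Conditions (ii), (iii), (R) and (S) hold on $I\cup J$ by construction. If a vertex and its successor both lie in $I\cup J$, then the first lies in $I$. So (E) holds, either because it held on $I$ or because the pair was copied. This proves (a).

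The conditioning prescribes the parities of disjoint groups of $r+1$ bits of $\gamma$. Any $r$ bits of $\gamma$ therefore remain independent and uniform. A monomial of degree at most $r$ in $z(\gamma)$ depends on at most $r$ bits of $\gamma$, which proves (b). ∎

**Theorem 9** Every integer tree for $F_k$ with $N$ leaves, weight at most $W$ and load at most $\rho$ satisfies

$$N(2\nu W+1)^\rho>2^{k-1}.$$

In particular, whatever its shape,

$$\log N>\frac{k-1}{1+\log(2\nu W+1)}. \tag{15}$$

**Proof** Assume (11). Call a leaf $\lambda$ *occupied* if $H_\lambda$ contains a clean point that is regular on $I(\lambda,p)$, where $p$ is the point's selector vector. The rightmost leaf is occupied by Lemma 6(c). Let $\lambda$ be the leftmost occupied leaf. Lemmas 7 and 8 supply $p'$ and $\mu$.

Let $f$ be a member of the certificate at $\lambda$. Form a set $J$ from the at most $r$ constraints associated with $f$.

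* For a clause, include its one or two vertices.
* For a right edge, include $I(\lambda',p')$, where $\lambda'$ is the leaf given by Lemma 5.
* For a left edge, include nothing.

Then $|J|\le rw$. We claim that every point in the support of $\mu_J$ satisfies all these constraints. The clauses hold by regularity on $J$. The inequalities on left edges hold on $H_\lambda$. If the point violated the inequality on one of the right edges, it would be a clean point of $H_{\lambda'}$ that is regular on $I(\lambda',p')$. Then $\lambda'$ would be occupied, contrary to the choice of $\lambda$.

It follows that $\mathbb E_\mu f=\mathbb E_{\mu_J}f\ge0$. The distribution $\mu$ is the same for all members of the certificate. Their sum thus has nonnegative expectation under $\mu$, although it is negative at every binary point. This contradiction refutes (11).

Putting the smaller subtree on the left at every node gives (15). ∎

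We apply the theorem first to cutting planes. Consider refutations of $F_k$ that add inequalities $\alpha^Tz\ge\beta$ until the system has no solution in $[0,1]^\nu$. Allow each added inequality to be of any of three kinds.

1. It holds at all binary points satisfying two earlier inequalities. This includes both Cutting Planes rules.
2. It is valid for the current polytope on both sides of an integer disjunction $\pi^Tz\le\pi_0$ or $\pi^Tz\ge\pi_0+1$. This includes disjunctive, Chvátal–Gomory and split cuts.
3. Its slack agrees on binary points with a nonnegative combination of squares of affine functions and products of at most two earlier slacks. This includes the semidefinite cuts of [15].

Such a refutation has *weight at most $W$* if all its vectors $\alpha$ and $\pi$ are integral with entries of magnitude at most $W$. The right sides and the multipliers are unrestricted.

**Corollary 10** (a) Every such refutation of $F_k$ with $N$ steps and weight at most $W$ satisfies

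$$(2N+1)(2\nu W+1)^2>2^{k-1}.$$

In particular, $W\le2^{k/4}$ implies $N\ge2^{k/3}$.

(b) The system $F_k$ has Stabbing Planes refutations of polynomial size, but every one of weight at most $2^{\sqrt k}$ has at least $2^{\sqrt k/2}$ leaves.

**Proof** For each added inequality in turn, branch with $\alpha^Tz\le\lceil\beta\rceil-1$ on the left and $\alpha^Tz\ge\lceil\beta\rceil$ on the right, and continue on the right.

For the first kind, the left child has the certificate $f=-1$, associated with three constraints. For the second kind, branch once more at the left child, on the given disjunction. Both resulting leaves are linearly infeasible. For the third kind, the terms of the combination together with $\lceil\beta\rceil-1-\alpha^Tz$ form a certificate at the left child. The last right child is linearly infeasible.

We have built an integer tree with at most $2N+1$ leaves and load at most two. Theorem 9 gives (a).

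Applied to the Cutting Planes refutation of Theorem 3, this construction makes every leaf linearly infeasible, as observed in [5]. This proves the upper bound in (b). The lower bound follows from (15). ∎

We return to the bilinear program.

**Theorem 11** For $0<\eta\le1$, the number $N$ of leaves of any $\eta$-tree for $\mathrm{LCP}_k$ satisfies

$$\log N\ge\frac{k-1}{\log(1/\eta)+O(\log k)}.$$

In particular, $\eta\ge2^{-\sqrt k}$ implies $N\ge2^{\sqrt k/2}$.

**Proof** Let $\iota(z)\in S$ be the point obtained from $z$ by solving (6) and setting $s=0$. The map $\iota$ is affine, and its linear coefficients have magnitude at most one. For binary $z$, the point $\iota(z)$ satisfies $x_iy_i=0$ for all $i$. Under $\iota$, each inequality of $\Omega_0$ becomes either a clause of $F_k$ or an inequality that holds at all binary points.

We convert the $\eta$-tree into an integer tree. A complementary split on a pair $(z_i,1-z_i)$ becomes the branching $z_i\le0$ or $z_i\ge1$. For any other complementary split, one side holds on the entire image of $\iota$. We keep only the subtree on that side.

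For a spatial split, write

$$\frac{2\nu}{\eta}\,g(\iota(z))=\tilde\alpha^Tz+\kappa .$$

Here $|\tilde\alpha_i|\le4n\nu/\eta$. Round $\tilde\alpha$ to a nearest integer vector $\alpha$, and put $\beta=\lfloor\nu-\kappa\rfloor$. On binary points, $|\alpha^Tz-\tilde\alpha^Tz|\le\nu/2$. Hence $\alpha^Tz\le\beta$ implies $g(\iota(z))\le\eta$, and $\alpha^Tz\ge\beta+1$ implies $g(\iota(z))\ge0$. We replace the split by this integer branching.

On binary points, each inequality of a remaining leaf now either holds identically or follows from a single constraint of the new leaf. Composing the fathoming identity with $\iota$ therefore gives a certificate. The new tree has at most $N$ leaves and weight at most $4n\nu/\eta+1$. Now apply (15). ∎

## 4. Concluding Remarks

Our results bear on the comparison made in [1]. An enumeration that branches on complementary pairs and discards empty faces, as in [2], produces an $\eta$-tree with $\eta=1$. It needs $2^{\Omega(k/\log k)}$ leaves on $\mathrm{LCP}_k$. Rectangular subdivision and disjunctive cuts can both finish in polynomially many steps, but they lose this advantage at low precision. For cutting planes the required precision is determined up to a constant factor: refutations of $F_k$ of polynomial length exist with coefficients of $65k$ bits and do not exist with coefficients of $k/4$ bits.

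The closest earlier result is that of de Rezende et al. [9]. They use large coefficients to pack many equations into one and thereby save space. The lower bounds of Pudlák [16] for Cutting Planes, of Gläser and Pfetsch [12] for Stabbing Planes, and of Sheshadri [18] for semidefinite cuts hold for coefficients of any size, so they do not detect a difference in precision. The same limitation applies to the lower bounds of [10] for small-coefficient Stabbing Planes, which pass through unrestricted Cutting Planes.

Several ingredients of our proof come from earlier work. Conditions (R), (E) and (S) are an ordered variant of the coloured local search principle [14, 19]. The use of one selector for a whole record, with the columns treated separately, is due to Göös, Koroth, Mertz and Pitassi [13]. Their argument builds on [11], and Lemma 6 is an elementary form of the removal of exceptional inputs in those papers. Treating the smaller subtree first is used in [10, 12]. The lifting theorems of [11, 13] are themselves insensitive to the size of the coefficients. The new step is the choice of $a^*$ and its use in Lemma 7.

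We note the limits of what has been shown. Theorems 3 and 4 assert that short proofs exist, and we do not claim that the selection rules of [1] or [17] find them. Precision is measured by the magnitude of integer coefficients or by an absolute overlap, so our lower bounds do not apply to exact computation with short mantissas and unrestricted exponents. The bounds are exponential in a small fixed power of the input size, and we have not tried to optimize that power.
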